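# Sharp Matrix–Vector Complexity of Exact Community Recovery with Quantized Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast methods for community recovery in the stochastic block model (SBM) often access the graph only through products of its adjacency matrix with vectors. In the two-stage method of Wang, Zhou, and So, these vectors are real in the first stage and take two values in the second. We ask how many adaptive products are needed when every vector takes at most $L$ distinct values. For the binary symmetric SBM with logarithmic degree and $2\le L\le n^{o(1)}$, the answer is
$$(1+o(1))\,\frac{\log n}{\max\{\log\log n,\ 2\log L\}}.$$
With fewer products, no algorithm finds a vector correlated with the communities, whatever its running time. With this many, a polynomial-time algorithm recovers them exactly, down to the information-theoretic limit. In particular, sign vectors require $(1+o(1))\log n/\log\log n$ products, and allowing more values gives no first-order gain until $L$ exceeds $\sqrt{\log n}$.

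## 1. Introduction

The stochastic block model is a standard setting in which to compare the statistical and computational costs of clustering a graph. In its binary symmetric form, $n$ vertices are split into two hidden halves. Edges appear with probability $\alpha\log n/n$ inside a half and $\beta\log n/n$ between the halves. The threshold for recovering the halves exactly is $\sqrt\alpha-\sqrt\beta=\sqrt2$ (Abbe et al., 2016; Mossel et al., 2014).

Wang et al. (2020) reach this threshold with $O(\log n/\log\log n)$ products by a centered version $B$ of the adjacency matrix $A$. They first run the power method and then iterate $x\leftarrow\operatorname{sgn}(Bx)$. Whether this number of products is optimal depends on which vectors are allowed, because the single product of $A$ with $(1,2,4,\dots,2^{n-1})$ reveals the whole graph. Their two stages lie at opposite extremes in this respect: the first uses arbitrary real vectors, and the second uses two-valued ones. This suggests the question that we study. *How many products does exact recovery require if each vector takes at most $L$ values?*

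### 1.1. Related Works

The iteration bounds of Wang et al. (2020) add up to $(3+o(1))\log n/\log\log n$. Bounds of the same order hold for the projected power method, either after a real-valued spectral stage (Wang et al., 2022) or from a point that is already correlated with the truth (Wang et al., 2021). These works give no lower bound for general algorithms.

The closest lower bounds are those of Simchowitz et al. (2017; 2018) for a spiked Gaussian Wigner matrix. Building on Price & Woodruff (2013), they use truncated likelihood ratios to show that the overlap with the spike grows at most geometrically. We borrow this strategy. Their proofs rely on the Gaussian conditional law of the matrix, however, and their conclusion fails for the SBM by the example above. Sun et al. (2019) and Auza & Lee (2021) study matrix–vector queries for worst-case graph problems such as connectivity. Yun & Proutiere (2014) and Basu et al. (2026) give query bounds for the SBM with oracles that inspect one pair or one neighborhood at a time. We know of no published lower bound of order $\log n/\log\log n$ for the SBM, even for sign vectors.

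Several of our tools have precedents. Conditioning on colored degrees is the idea behind the colored configuration model (Bordenave & Caputo, 2015). Abbe & Sandon (2015) exploit the bias of breadth-first layers, and Condon & Karp (2001) amplify a bias using unexamined edges. Isolating a single neighbor is standard in graph sketching (Ahn et al., 2012). Mixon & Xie (2020) extend a clustering of a small subgraph by voting, and our semidefinite step follows Guédon & Vershynin (2016).

### 1.2. Our Contribution

We determine the number of products, with its leading constant, for all $L\le n^{o(1)}$ and all degrees of order $d$, where $\log n\le d\le n^{o(1)}$. The result combines three facts.

(i) After $T$ adaptive products, the squared correlation of any estimate with the truth is at most $O(d^4)\,(C\max\{d,L^2\})^T/n$.

(ii) A two-valued iteration on a moving set of coordinates attains the rate $d$ per product, with no spectral initialization.

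(iii) A non-adaptive sketch attains the rate $L^2$ per product. The square appears because each endpoint of an edge can supply half of the digits that identify it.

Section 2 states the results. Sections 3, 4, and 5 establish (i), (ii), and (iii), and Section 6 combines them. The lemmas are proved in the appendix.

**Notation.** We write $\mathbf 1_\Gamma$ for the indicator vector of $\Gamma\subseteq[n]$ and $A_S$ for the principal submatrix of $A$ on $S$. For a matrix $M$, let $\|M\|_{\infty\to1}$ be the maximum of $y^TMz$ over sign vectors $y,z$. All constants depend only on $\alpha$ and $\beta$, and $n$ is always even and sufficiently large.

## 2. Main Results

We use the following model, in which $d=\log n$ is the setting of Wang et al. (2020).

**Model 1.** *Fix $\alpha>\beta>0$ and let $\log n\le d\le n^{o(1)}$. The vector $x^*$ is uniform on $\{x\in\{\pm1\}^n:\mathbf 1^Tx=0\}$. Given $x^*$, the entries $a_{ij}=a_{ji}$, $i\le j$, of $A$ are independent Bernoulli variables with mean $p=\alpha d/n$ if $x_i^*=x_j^*$ and $q=\beta d/n$ otherwise.*

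Put $\rho=(p+q)/2$ and $\theta=(\alpha-\beta)/(\alpha+\beta)$, so that $\mathbb E[a_{ij}\mid x^*]=\rho(1+\theta x_i^*x_j^*)$.

An *$(L,T)$-algorithm* knows $n,p,q$ and obtains at most $T$ exact products $Av^1,\dots,Av^T$. Each $v^t\in\mathbb R^n$ has at most $L$ distinct entries and may depend arbitrarily on a random seed and the earlier answers. The output is a nonzero vector $\hat x$.

Algorithm 1 is our method for $L=2$. For disjoint $\Gamma,W\subseteq[n]$, define
$$\operatorname{Next}(\Gamma,W)=\{v\in W:(A\mathbf 1_\Gamma)_v>\rho|\Gamma|\}.$$
This is a sign iteration for $A-\rho\mathbf 1\mathbf 1^T$, read only on $W$. When $\sqrt\alpha-\sqrt\beta>\sqrt2$, we fix $\delta\in(0,1)$ such that
$$\tfrac12(\sqrt\alpha-\sqrt\beta)^2-2\delta\alpha\sqrt{\alpha/\beta}>1.\tag{1}$$
Let $g$ be the least odd integer with $g\ge\sqrt d$. Fix disjoint sets $U,W_1,\dots,W_g$ with $|U|=\lfloor\delta n/2\rfloor$ and $|W_i|=\lfloor\delta n/(2g)\rfloor$, and let $S$ be their union. Let $i_1,i_2,\dots$ be an Euler circuit of the complete graph on $[g]$. The iteration counts $N_1,N_2$ are specified in Section 4.

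> **Algorithm 1.** Exact Recovery with Two-Valued Vectors
>
> *First stage*
> 1. Fix $v_0\in U$. Set $\Gamma\leftarrow\{v_0\}$ and $W\leftarrow U\setminus\Gamma$.
> 2. While $\rho|\Gamma|<1$, and at most $N_1$ times, set $\Gamma\leftarrow\operatorname{Next}(\Gamma,W)$ and then $W\leftarrow W\setminus\Gamma$.
> 3. For $k=1,\dots,N_2$, set $\Gamma\leftarrow\operatorname{Next}(\Gamma,W_{i_k})$.
>
> *Second stage*
>
> 4. Let $z$ equal $0$ on $S$, $1$ on $\operatorname{Next}(\Gamma,[n]\setminus S)$, and $-1$ elsewhere.
> 5. Let $z'$ equal $0$ on $S$ and $\operatorname{sgn}(Az)$ elsewhere, with $\operatorname{sgn}(0)=1$.
> 6. Return $\operatorname{sgn}(Az')$.

The second stage costs four products with $0/1$ vectors: the indicators of $\Gamma$, $[n]\setminus S$, $\{z=1\}$, and $\{z'=1\}$. With the one extra product $A\mathbf 1$, every $0/1$ vector can be replaced by a sign vector.

**Theorem 1.** *Let $A$ follow Model 1 and let $2\le L\le n$. Put*
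$$R=\max\{d,L^2\},\qquad T^*=\frac{\log n}{\log R},\qquad E=C_0\Big(1+\frac{T^*}{\log R}\Big),$$
*where $C_0$ is a sufficiently large constant.*

*(a) If $T\le T^*-E$, then every $(L,T)$-algorithm satisfies $(\hat x^Tx^*)^2\le n\|\hat x\|_2^2/d$ with probability at least $1-1/n$.*

*(b) If $\sqrt\alpha-\sqrt\beta>\sqrt2$, then a polynomial-time $(L,T)$-algorithm with $T\le T^*+E$ outputs $x^*$ or $-x^*$ with probability $1-o(1)$.*

Part (a) shows in particular that the iteration $x\leftarrow\operatorname{sgn}(Bx)$, started from random signs, needs at least $(1-o(1))\log n/\log d$ steps to become correlated with $x^*$. Our bounds also give the complexity in fixed-point arithmetic.

**Corollary 1.** *Let $d=\log n$ and $\sqrt\alpha-\sqrt\beta>\sqrt2$. The least number of products that permits exact recovery with high probability is*
$$\frac{\log n}{\log\log n}+O\Big(\frac{\log n}{(\log\log n)^2}\Big)$$
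*for vectors in $\{\pm1\}^n$. For vectors in $\{0,\dots,2^b-1\}^n$, it is*
$$\Theta\Big(1+\frac{\log n}{b+\log\log n}\Big),$$
*uniformly in $b\ge1$.*

Thus the order $\log n/\log\log n$ is optimal precisely when $b=O(\log\log n)$. With entries of $\log n$ bits, a constant number of products suffices.

## 3. Analysis of Adaptive Products

In this section, we bound the correlation that $T$ products can produce. We first strengthen the oracle. In round $t$, the algorithm submits a coloring $c_t:[n]\to[L]$ and learns how many neighbors of each color every vertex has. This determines $Av$ for every $v$ that is constant on color classes.

The diagonal of $A$ and the random seed are independent of $x^*$ and of the off-diagonal entries. We condition on both. It then suffices to treat a deterministic algorithm on a loopless graph, and we define the algorithm arbitrarily on answers that no such graph produces.

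Next, we represent a multigraph with $m$ edges by a list $w\in[n]^{2m}$, whose $e$-th edge is $\{w_{2e-1},w_{2e}\}$. Let $\bar j$ be the other position of the edge containing position $j$, and put $\xi_j=x^*_{w_j}$. The answer to $c_t$ consists of the numbers $|\{j:w_j=v,\ c_t(w_{\bar j})=k\}|$ for all $v,k$. Set
$$\tilde p=\frac p{1-p},\qquad\tilde q=\frac q{1-q},\qquad\tilde\theta=\frac{\tilde p-\tilde q}{\tilde p+\tilde q}=\theta+o(1).$$
Under the law $\mathbb Q_m$, let $w$ be uniform and independent of $x^*$. Let $\mathbb P_m$ have density
$$\Lambda=\prod_{e=1}^m(1+\tilde\theta\xi_{2e-1}\xi_{2e})$$
with respect to $\mathbb Q_m$. This is a probability law because $\mathbf 1^Tx^*=0$.

**Lemma 1.** *Let $m$ be Poisson with mean $n^2(\tilde p+\tilde q)/4$, and draw $(x^*,w)$ from $\mathbb P_m$. The multigraph is simple with probability at least $e^{-O(d^2)}$. Conditionally on this event, the labels and the graph follow Model 1 with the diagonal removed.*

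Put $\Delta=6(\alpha+1)d$, and let $\mathcal D$ be the event that the maximum degree lies in $[1,\Delta]$. Fix $m$ with $2\le2m\le n\Delta$; in particular, $2m<n^2$. Let
$$h_t(j)=(c_1(w_j),\dots,c_t(w_j))$$
be the color history of position $j$. We use two partitions of $[2m]$:

- $\mathcal P_t$ groups positions by the value of $(h_t(j),h_t(\bar j))$;
- $\mathcal P_t'$ groups them by the value of $(h_{t+1}(j),h_t(\bar j))$.

They have at most $L^{2t}$ and $L^{2t+1}$ cells, respectively. Also, $\mathcal P_{t+1}$ refines $\mathcal P_t'$, which refines $\mathcal P_t$.

The *record* $\mathcal R_t$ consists of the map $h_t$ and the multiset $\{w_j:j\in J\}$ for each $J\in\mathcal P_t$. Let $\mathcal R_t'=(\mathcal R_t,h_{t+1})$. We measure progress by
$$\Phi_t=\sum_{J\in\mathcal P_t}\frac1{|J|}\Big(\sum_{j\in J}\xi_j\Big)^2,$$
and define $\Phi_t'$ in the same way from $\mathcal P_t'$. The next lemma identifies the randomness that remains after adaptive queries.

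**Lemma 2.** *The record $\mathcal R_t$ determines the degrees and the first $t$ answers, and $(x^*,\mathcal R_t)$ determines $\Phi_t$ and $\Phi_t'$. Under $\mathbb Q_m$, given $(x^*,\mathcal R_t)$, the entries of $w$ are uniformly and independently shuffled within the cells of $\mathcal P_t$. The same shuffling property holds for $\mathcal R_t'$ and $\mathcal P_t'$.*

This symmetry yields three estimates.

**Lemma 3.** *With expectations taken under $\mathbb Q_m$,*
$$\mathbb E[\Lambda\mid x^*,\mathcal R_t]\le n^{2L^{2t}}e^{\tilde\theta\Phi_t/2},\tag{2}$$
$$\mathbb E\big[\mathbf 1_{\mathcal D}\,e^{\Phi_t'/(4\Delta)}\big]\le(n+1)\,2^{L^{2t+1}/2},\tag{3}$$
$$\mathbb E\big[e^{\Phi_{t+1}/2}\mid x^*,\mathcal R_t'\big]\le n^{4L^{2t+2}}e^{\Phi_t'}.\tag{4}$$

The coefficient $\tilde\theta/2$ in (2) is smaller than the coefficient $1/2$ in (4). This gap allows us to close a recursion.

**Proposition 1.** *There is a constant $C_1$ such that, under Model 1, every $(L,T)$-algorithm satisfies*
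$$\frac{(\hat x^Tx^*)^2}{\|\hat x\|_2^2}\le12d^4(C_1R)^T\tag{5}$$
*with probability at least $1-1/n$.*

*Proof.* Let $r_t=d^3L^{2t}$, and define
$$\phi_0=8r_0,\qquad\psi_t=4\Delta(\phi_t+2r_{t+1}),\qquad\phi_{t+1}=\frac{2(\psi_t+2r_{t+1})}{1-\tilde\theta}.$$
Since $\theta<1$, we have $\phi_{t+1}\le\frac12C_1d(\phi_t+r_{t+1})$ for some constant $C_1\ge2$. Induction gives $\phi_t\le8d^4(C_1R)^t$.

Under $\mathbb P_m$, the variables $\xi_{2e-1}+\xi_{2e}$ are independent, centered, and bounded by $2$. Hoeffding's inequality therefore gives
$$\mathbb P_m(\Phi_0>\phi_0)\le2e^{-\phi_0/4}\le e^{-r_0}.\tag{6}$$
If an event $\mathcal A$ is determined by $(x^*,\mathcal R_t)$, then (2) implies
$$\mathbb P_m(\mathcal A)\le n^{2L^{2t}}\,\mathbb E_{\mathbb Q_m}\big[\mathbf 1_{\mathcal A}\,e^{\tilde\theta\Phi_t/2}\big].\tag{7}$$
We apply this three times; in each case, Lemma 2 supplies the required measurability. First, by (3) and Markov's inequality,
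$$\mathbb P_m(\mathcal D,\ \Phi_t\le\phi_t,\ \Phi_t'>\psi_t)\le n^{2L^{2t}}(n+1)2^{L^{2t+1}/2}e^{\phi_t-\psi_t/(4\Delta)}\le e^{-r_{t+1}}.\tag{8}$$
Second, on $\{\Phi_{t+1}>\phi_{t+1}\}$ we have $\tilde\theta\Phi_{t+1}\le\Phi_{t+1}-(1-\tilde\theta)\phi_{t+1}$. Hence (7) at time $t+1$ and (4) give
$$\mathbb P_m(\Phi_t'\le\psi_t,\ \Phi_{t+1}>\phi_{t+1})\le n^{6L^{2t+2}}e^{\psi_t-(1-\tilde\theta)\phi_{t+1}/2}\le e^{-r_{t+1}}.\tag{9}$$
Third, $\hat x$ is independent of $x^*$ under $\mathbb Q_m$. The law of $x^*$ is that of independent signs conditioned on an event of probability at least $1/(n+1)$. With $y=\phi_T+4r_T\le12d^4(C_1R)^T$, Hoeffding's inequality and (7) yield
$$\mathbb P_m\big(\Phi_T\le\phi_T,\ (\hat x^Tx^*)^2>y\|\hat x\|_2^2\big)\le2(n+1)n^{2L^{2T}}e^{(\phi_T-y)/2}\le e^{-r_T}.\tag{10}$$

Summing (6) and (8)–(10), and using $r_t\ge4^td^3$, we find that $\mathcal D$ holds while (5) fails with $\mathbb P_m$-probability at most $3e^{-d^3}$. For values of $m$ outside the range considered, $\mathcal D$ is empty. By Lemma 1, the corresponding probability under Model 1 is at most $3e^{-d^3+O(d^2)}$. Finally, the Chernoff bound shows that $\mathcal D$ fails under Model 1 with probability at most $n^{-2}$. $\square$

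## 4. Analysis of the Two-Valued Iteration

For a nonempty set $\Gamma$, define its *bias* and its *strength* by
$$\mu(\Gamma)=\frac1{|\Gamma|}\sum_{v\in\Gamma}x_v^*,\qquad\operatorname{str}(\Gamma)=\rho|\Gamma|\,\mu(\Gamma)^2.$$
The purpose of the first stage is to find a set of large strength. The following lemma describes one step.

**Lemma 4.** *There is a constant $\kappa\in(0,1)$ with the following property. Fix $x^*$ and disjoint nonempty sets $\Gamma,W$ such that $\mu:=\mu(\Gamma)\ge n^{-1/4}$ and $|\mu(W)|\le\kappa\mu$. Put $\lambda=\rho|\Gamma|$ and $M=|W|\min\{1,\lambda\}$. With probability at least $1-4e^{-\kappa M\mu^2}$, the set $\Gamma'=\operatorname{Next}(\Gamma,W)$ satisfies*
$$|\Gamma'|\ge\kappa M,\qquad\mu(\Gamma')\ge\kappa\min\{1,\mu\sqrt{1+\lambda}\}.$$

Each step in line 2 thus gains a factor of order $d$ in size and loses at most a constant factor in bias. Line 3 repairs the accumulated loss in far fewer steps. Put $c_1=\kappa\delta\beta/4$ and
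$$N_1=1+\Big\lfloor\frac{\log n}{\log(c_1d)}\Big\rfloor,\qquad N_2=1+\Big\lceil\frac{5(N_1+1)\log(1/\kappa)}{\log d}\Big\rceil.$$
Then
$$N_1+N_2=\frac{\log n}{\log d}+O\Big(1+\frac{\log n}{\log^2d}\Big).\tag{11}$$
Moreover, $N_2=o(d)$, so the Euler circuit, which has $g(g-1)/2$ edges, is long enough.

**Proposition 2.** *The first stage of Algorithm 1 returns a set $\Gamma\subseteq S$ that depends only on $A_S$. With probability $1-n^{-\Omega(1)}$, its strength is $\Omega(\sqrt d)$.*

*Proof.* By Hoeffding's inequality for sampling without replacement, each of $U,W_1,\dots,W_g$ has absolute bias at most $n^{-1/3}$, except with probability at most $1/n$. Condition on such an $x^*$, and assume by symmetry that $x^*_{v_0}=1$.

No entry of $A$ is used twice. In line 2, a step uses pairs with one endpoint in the current $\Gamma$, and later steps avoid those vertices. In line 3, the first step uses $U\times W_{i_1}$, and the later steps use distinct unordered pairs of blocks. We may therefore apply Lemma 4 conditionally on all earlier steps.

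Let $n_k$ and $\mu_k$ be the size and bias of $\Gamma$ after $k$ steps of line 2, so that $n_0=\mu_0=1$. We claim that each step gives
$$n_{k+1}\ge c_1d\,n_k,\qquad\mu_{k+1}\ge\kappa\mu_k.\tag{12}$$
Suppose that (12) has held so far and that $\rho n_k<1$. Then $\mu_k\ge\kappa^{N_1}=n^{-o(1)}$, and both $n_j$ and $n_j\mu_j$ have at least doubled at every step. At most $2n_k<2/\rho=o(n)$ vertices have been removed from $U$. Hence $|W|\ge\delta n/4$ and
$$|\mu(W)|\le\frac{n^{2/3}+2n_k\mu_k}{|W|}=o(\mu_k).$$
Lemma 4 now applies with $\kappa M\ge c_1dn_k$. Since $n_k\mu_k^2\ge(c_1\kappa^2d)^k\ge1$, it gives (12) except with probability $4e^{-c_1d}$. A union bound over the at most $N_1$ steps costs $n^{-\Omega(1)}$.

Since $(c_1d)^{N_1}>n$, line 2 ends with $\rho|\Gamma|\ge1$ and $\mu(\Gamma)\ge\kappa^{N_1}$. By Lemma 4, the first step of line 3 gives
$$\rho|\Gamma|\ge\kappa\rho|W_1|=\Omega(\sqrt d),\qquad\mu(\Gamma)\ge\kappa^{N_1+1}.$$
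Each later step preserves the first bound and turns a bias $\mu$ into a bias of at least $\min\{\kappa,d^{1/5}\mu\}$. The bias stays above $\kappa^{N_1+1}=n^{-o(1)}$. Thus the hypotheses of Lemma 4 continue to hold, and each step fails with probability at most $4\exp(-n^{1-o(1)})$. By the choice of $N_2$, the final bias is at least $\kappa$. $\square$

## 5. Analysis of the Many-Valued Sketch

When more values are allowed, we replace the first stage by an approximate reconstruction of a subgraph of constant average degree.

Let $D$ be a large integer constant and put $H=D^2$. In this section, $S$ is a fixed set of size $s=\lceil D/\rho\rceil=o(n)$, divided as evenly as possible into groups $1,\dots,H$. Let $\gamma(v)$ be the group of $v$. Given an integer $K\ge2$, put
$$T_K=\Big\lceil\frac{\log n}{2\log K}\Big\rceil,$$
and assign each $v\in S$ an independent uniform word $\omega(v)\in\{0,\dots,K-1\}^{T_K}$.

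For each $u\in S$ and each group, we obtain the number of neighbors of $u$ in that group and the digitwise sum of their words. There are two ways to do so.

1. Use $H(T_K+1)$ products with vectors in $\{0,\dots,K-1\}^n$, namely one indicator and $T_K$ digit vectors for each group.
2. If $K\le n$, use $T_K$ products with vectors that take at most $HK+1$ values. The $t$-th vector equals $n^{4(\gamma(v)-1)}(n^2+\omega_t(v))$ at $v\in S$ and vanishes elsewhere. The counts and sums are the base-$n^2$ digits of the answers.

If $u$ has exactly one neighbor in a group, we say that $u$ *hears* that neighbor's word from the group. Define $\hat A\in\{0,1\}^{S\times S}$ by setting $\hat a_{uv}=1$ exactly when $u\ne v$, $u$ hears $\omega(v)$ from group $\gamma(v)$, and $v$ hears $\omega(u)$ from group $\gamma(u)$. There may be only about $\sqrt n$ words, so a word need not identify a vertex. The two tests together nevertheless identify most edges.

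**Lemma 5.** *Let $x$ be the restriction of $x^*$ to $S$. With probability $1-o(1)$,*
$$\|\hat A-\rho\mathbf 1\mathbf 1^T-\theta\rho\,xx^T\|_{\infty\to1}\le25s\sqrt D.$$

**Proposition 3.** *If $D$ is sufficiently large, then one can compute from $\hat A$, in polynomial time, a set $\Gamma\subseteq S$ that has strength at least $D/12$ with probability $1-o(1)$.*

*Proof.* Among positive semidefinite matrices $X$ with unit diagonal, compute $\hat X$ that maximizes $\langle\hat A-\rho\mathbf 1\mathbf 1^T,X\rangle$ to within $s$. Grothendieck's inequality states that $|\langle Z,X\rangle|\le2\|Z\|_{\infty\to1}$ for every such $X$ and every real matrix $Z$ (see Guédon & Vershynin, 2016). Comparing $\hat X$ with $xx^T$ and using Lemma 5, we obtain
$$\theta\rho\,x^T\hat Xx\ge\theta\rho s^2-101s\sqrt D.$$
Thus $x^T\hat Xx\ge(1-\eta)s^2$, where $\eta=101/(\theta\sqrt D)\le1/100$ for large $D$.

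Since $\hat X$ has trace $s$, its eigenvalues other than the largest sum to at most $\eta s$. A leading unit eigenvector $y$ therefore satisfies $(y^Tx)^2/s\ge1-2\eta$. After replacing $x$ by $-x$ if necessary, we have $\|y-x/\sqrt s\|_2^2\le4\eta$.

It follows that $\Gamma=\{v:y_v>0\}$ differs from $\{v:x_v=1\}$ in at most $4\eta s$ vertices. Since $\mu(S)=o(1)$ with high probability, we get $|\Gamma|\ge s/3$ and $|\mu(\Gamma)|\ge1/2$. The claim follows from $\rho s\ge D$. $\square$

## 6. Proofs of Main Results

Both first stages are completed by the next lemma, which is a form of the usual local refinement argument (Abbe et al., 2016).

**Lemma 6.** *Suppose that (1) holds. Let $S$ be fixed with $|S|\le\delta n$, and let $\Gamma\subseteq S$ depend only on $A_S$ and a random seed. Conditionally on $\operatorname{str}(\Gamma)\ge4/(\theta^2\delta)$, the second stage of Algorithm 1 returns $x^*$ or $-x^*$ with probability $1-n^{-\Omega(1)}$.*

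*Proof of Theorem 1.* For (a), take $C_0\ge\max\{6,\log C_1\}$. If $T\le T^*-E$, then
$$(C_1R)^T\le C_1^{T^*}nR^{-E}=n\,e^{(\log C_1-C_0)T^*}R^{-C_0}\le nd^{-6}.$$
The right side of (5) is then at most $12n/d^2\le n/d$.

For (b), suppose first that $L^2\le d$. Algorithm 1 succeeds by Proposition 2 and Lemma 6. By (11), it uses $N_1+N_2+4\le T^*+E$ products.

Suppose now that $L^2>d$. Choose $D\ge48/(\theta^2\delta)$ large enough for Proposition 3. Use the second implementation in Section 5 with $K=\lfloor(L-1)/H\rfloor\ge L/(2H)$, and then run the second stage. Proposition 3 and Lemma 6 give exact recovery, and the number of products is
$$T_K+4\le\frac{\log n}{\log R-2\log(2H)}+5\le T^*+E.\qquad\square$$

*Proof of Corollary 1.* The first claim is Theorem 1 with $L=2$, together with the extra product $A\mathbf 1$.

For the second, Proposition 1 with $L=\min\{2^b,n\}$ shows that exact recovery requires $12d^4(C_1R)^T\ge n$. This forces both $T\ge1$ and $T=\Omega(\log n/(b+\log d))$. Conversely, Algorithm 1 uses $O(\log n/\log d)$ products. The first implementation in Section 5 with $K=2^b$, followed by the second stage, uses $O(1+\log n/b)$. The better of these two methods matches the lower bound. $\square$

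## 7. Concluding Remarks

We have shown that each product with an $L$-valued vector advances community recovery by a factor of order $\max\{d,L^2\}$. To first order, exact recovery costs no more products than finding any correlated vector.

The results are asymptotic, and we have not optimized the constants for practical use. For vectors in $\{0,\dots,2^b-1\}^n$, Proposition 1 and Algorithm 1 determine the leading constant when $b\le\frac12\log_2d$. For larger $b$, we obtain only the order, and the constant remains open.

## References

Abbe, E. and Sandon, C. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In *FOCS*, 2015.

Abbe, E., Bandeira, A. S., and Hall, G. Exact recovery in the stochastic block model. *IEEE Transactions on Information Theory*, 62(1):471–487, 2016.

Ahn, K. J., Guha, S., and McGregor, A. Analyzing graph structure via linear measurements. In *SODA*, 2012.

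Auza, A. and Lee, T. On the query complexity of connectivity with global queries. arXiv:2109.02115, 2021.

Basu, S., Mukherjee, M., Oettershagen, L., and Thejaswi, S. Query-limited community recovery in stochastic block models. arXiv:2606.02055, 2026.

Bordenave, C. and Caputo, P. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probability Theory and Related Fields*, 163, 2015.

Condon, A. and Karp, R. M. Algorithms for graph partitioning on the planted partition model. *Random Structures & Algorithms*, 18(2):116–140, 2001.

Guédon, O. and Vershynin, R. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165, 2016.

Le Cam, L. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*, 10, 1960.

Mixon, D. G. and Xie, K. Sketching semidefinite programs for faster clustering. arXiv:2008.04270, 2020.

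Mossel, E., Neeman, J., and Sly, A. Consistency thresholds for binary symmetric block models. arXiv:1407.1591, 2014.

Price, E. and Woodruff, D. P. Lower bounds for adaptive sparse recovery. In *SODA*, 2013.

Simchowitz, M., El Alaoui, A., and Recht, B. On the gap between strict-saddles and true convexity: An $\Omega(\log d)$ lower bound for eigenvector approximation. arXiv:1704.04548, 2017.

Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

Sun, X., Woodruff, D. P., Yang, G., and Zhang, J. Querying a matrix through matrix-vector products. In *ICALP*, 2019.

Wang, P., Zhou, Z., and So, A. M.-C. A nearly-linear time algorithm for exact community recovery in stochastic block model. In *ICML*, 2020.

Wang, P., Liu, H., Zhou, Z., and So, A. M.-C. Optimal non-convex exact recovery in stochastic block model via projected power method. In *ICML*, 2021.

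Wang, P., Zhou, Z., and So, A. M.-C. Non-convex exact community recovery in stochastic block model. *Mathematical Programming*, 2022. arXiv:2006.15843.

Yun, S.-Y. and Proutiere, A. Community detection via random and adaptive sampling. In *COLT*, 2014.

## Appendix

### A. Proofs of the Technical Results in Section 3

**1. Proof of Lemma 1.** Given $x^*$ and $m$, the edges are independent ordered pairs with probabilities $(1+\tilde\theta x_u^*x_v^*)/n^2$. For Poisson $m$, the multiplicities of the unordered pairs are therefore independent Poisson variables. Their means are $\tilde p$ within communities, $\tilde q$ across communities, and $\tilde p/2$ for loops.

A Poisson variable of mean $r$, conditioned to be at most $1$, is Bernoulli with mean $r/(1+r)$. This gives the edge probabilities $p$ and $q$. The probability that the multigraph is simple is the same for every balanced $x^*$, so the law of $x^*$ is unchanged. Since $(1+r)e^{-r}\ge e^{-r^2/2}$, this probability is at least $\exp(-n\tilde p/2-n^2\tilde p^2/4)=e^{-O(d^2)}$. $\square$

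**2. Proof of Lemma 2.** The degree of $v$ is its total multiplicity in the recorded multisets. For $i\le t$, the entry $(v,k)$ of answer $i$ is its multiplicity in those cells on which the $i$-th coordinate of $h_t(\bar j)$ equals $k$. Thus $\mathcal R_t$ determines these answers, and hence also $c_{t+1}$.

Splitting each recorded multiset according to $c_{t+1}$ gives the multisets on the cells of $\mathcal P_t'$. It follows that $(x^*,\mathcal R_t)$ determines $\Phi_t$ and $\Phi_t'$.

Two lists with the same $\mathcal R_t$ differ by permutations within the cells of $\mathcal P_t$. Conversely, let $\tilde w$ be obtained from $w$ by such permutations, and let $c_1,\dots,c_t$ be the colorings used on $w$. Then $c_i(\tilde w_j)=c_i(w_j)$ for all $j$ and all $i\le t$. These colorings therefore give the same histories, multisets, and answers on both lists. By induction on the round, the algorithm chooses the same colorings on $\tilde w$, so the two records agree.

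Thus the lists with a given record form one orbit under permutations within cells, and $\mathbb Q_m$ is uniform on this orbit. Permutations within the cells of $\mathcal P_t'$ also preserve $h_{t+1}$, so the same argument applies to $\mathcal R_t'$. $\square$

**3. Proof of Lemma 3.** A binomial variable with $k<n^2$ trials and integer mean equals its mean with probability at least $1/(k+1)\ge n^{-2}$, since the mean is a mode. Also, the relative entropy of a sign with mean $\mu$ from a fair sign lies in $[\mu^2/2,\mu^2]$. Hence, when $k(1+\mu)/2$ is an integer,
$$n^{-2}e^{-k\mu^2}\le2^{-k}\binom{k}{k(1+\mu)/2}\le e^{-k\mu^2/2}.\tag{13}$$

For (2), let $\mu_j$ be the average of $\xi$ over the cell of $\mathcal P_t$ containing $j$, so that $\Phi_t=\sum_j\mu_j^2$. Draw independent signs with means $\mu_j$ and condition them to have the correct sum on every cell. By Lemma 2, this produces the conditional law of $\xi$. The conditioning event has probability at least $n^{-2L^{2t}}$. Since $\Lambda\ge0$,
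$$\mathbb E[\Lambda\mid x^*,\mathcal R_t]\le n^{2L^{2t}}\prod_e(1+\tilde\theta\mu_{2e-1}\mu_{2e})\le n^{2L^{2t}}e^{\tilde\theta\Phi_t/2}.$$

For (3), fix a list $w$ satisfying $\mathcal D$. Then $\Phi_t'=\|Gx^*\|_2^2$, where the rows of $G$ are indexed by $J\in\mathcal P_t'$ and
$$G_{Jv}=|\{j\in J:w_j=v\}|/\sqrt{|J|}.$$
By the Cauchy–Schwarz inequality, $\|Gx\|_2^2\le\sum_jx_{w_j}^2\le\Delta\|x\|_2^2$ for all $x$. Let $\varepsilon$ be a vector of independent fair signs and $\zeta$ an independent standard Gaussian vector. Then
$$\mathbb Ee^{\|G\varepsilon\|_2^2/(4\Delta)}=\mathbb Ee^{\zeta^TG\varepsilon/\sqrt{2\Delta}}\le\mathbb Ee^{\|G^T\zeta\|_2^2/(4\Delta)}\le\mathbb Ee^{\|\zeta\|_2^2/4}=2^{|\mathcal P_t'|/2}.$$
Conditioning $\varepsilon$ to be balanced costs a factor of at most $n+1$.

For (4), condition on $(x^*,\mathcal R_t')$, which fixes $\mathcal P_{t+1}$. By Lemma 2 and (13), $\xi$ is uniform on a set of at least $2^{2m}n^{-2L^{2t+1}}e^{-\Phi_t'}$ sign sequences. There are at most $n^{2L^{2t+2}}$ choices for its sums on the cells of $\mathcal P_{t+1}$. Each choice determines $\Phi_{t+1}$ and, by (13), is realized by at most $2^{2m}e^{-\Phi_{t+1}/2}$ sequences. Each choice thus contributes at most $n^{2L^{2t+1}}e^{\Phi_t'}$ to the expectation, and summing gives (4). $\square$

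### B. Proof of the Technical Result in Section 4

**Proof of Lemma 4.** Put $\ell=\min\{1,\lambda\}$ and $\nu=\min\{1,\mu\sqrt{1+\lambda}\}\ge\mu$. The vertices of $W$ join $\Gamma'$ independently, with probabilities $\pi_\pm$ according to their labels.

Let $F(y)$ be the probability that a Poisson variable of mean $y$ exceeds $\lambda$. A sum of independent Bernoulli variables with means $p_i$ is within total variation distance $\sum_ip_i^2$ of the Poisson law with the same mean (Le Cam, 1960). Therefore
$$|\pi_\pm-F(\lambda(1\pm\theta\mu))|\le|\Gamma|p^2=O(\ell d^2/n)=o(\ell\nu).$$
The function $F$ is increasing, with $F'(y)=e^{-y}y^k/k!$ for $k=\lfloor\lambda\rfloor$.

If $\lambda<1$, then $F(0)=0$ and $e^{-2}\le F'\le1$ on $[0,2]$. If $\lambda\ge1$, then $F(\lambda)$ is bounded below by an absolute positive constant, by the central limit theorem for large $\lambda$ and directly for bounded $\lambda$. In this case, Stirling's formula also gives
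$$F'(y)\ge\frac{e^{-(y-k)^2/(2k)}}{e\sqrt k}\ge\frac{e^{-5}}{\sqrt\lambda}\qquad\text{for }\lambda\le y\le\lambda+\sqrt\lambda.$$
In both cases, integrating $F'$ from $\lambda$ to $\lambda(1+\theta\mu)$ shows that, for a constant $c\in(0,1)$,
$$c\ell\le\pi_+\le3\ell,\qquad\pi_+-\pi_-\ge c\ell\nu.$$

Take $\kappa\le c/32$, and let $Z=\sum_{v\in\Gamma'}x_v^*$. Then $cM/4\le\mathbb E|\Gamma'|\le3M$, and
$$\mathbb EZ=\frac{|W|}2\big(\pi_+-\pi_-+\mu(W)(\pi_++\pi_-)\big)\ge\frac{cM\nu}4.$$
Both $|\Gamma'|$ and $Z$ are sums of independent bounded variables with total variance at most $3M$. By Bernstein's inequality, both lie within $cM\nu/8$ of their means except with probability $4e^{-\kappa M\nu^2}$, provided that $\kappa$ is small enough. In that case, $cM/8\le|\Gamma'|\le4M$ and $Z\ge cM\nu/8$, which proves the lemma. $\square$

### C. Proof of the Technical Result in Section 5

**Proof of Lemma 5.** Condition on $x^*$, and note that $sp\le2D+o(1)$. We first count the entries in which $\hat A$ and $A_S$ differ.

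*Missed edges.* Let $Y_u$ count the ordered pairs of distinct neighbors of $u$ that lie in a common group, and put $Y=\sum_{u\in S}Y_u$. At most $2Y$ off-diagonal ones of $A_S$ are missing from $\hat A$. We have
$$\mathbb EY_u\le H(s/H+1)^2p^2\le5,\qquad\operatorname{Var}Y_u=O(1).$$
For $u\ne v$, the variables $Y_u$ and $Y_v$ are independent given $a_{uv}$, and their conditional means are $O(1)$. Hence $\operatorname{Cov}(Y_u,Y_v)=O(p)$ and $\operatorname{Var}Y=O(s)$. By Chebyshev's inequality, $Y\le6s$ with probability $1-o(1)$.

*False edges.* If $\hat a_{uv}=1$ and $a_{uv}=0$, then there are $v'\ne v$ and $u'\ne u$ in $S$ with
$$a_{uv'}=a_{vu'}=1,\qquad\omega(v')=\omega(v),\qquad\omega(u')=\omega(u).$$
The two edges are distinct, so both are present with probability at most $p^2$. Unless $(u',v')=(v,u)$, the two word equalities hold together with probability $K^{-2T_K}\le1/n$. The expected number of false entries is therefore at most $s^2p^2(s^2/n+1)=o(s)$. The expected number of loops is $O(1)$. By Markov's inequality, false entries and loops together number at most $s$ with probability $1-o(1)$.

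It follows that $\|\hat A-A_S\|_{\infty\to1}\le13s$ with probability $1-o(1)$.

Finally, for fixed sign vectors $y,z$, the quantity $y^T(A_S-\mathbb EA_S)z$ is a sum of independent centered terms bounded by $2$, with total variance at most $12sD$. By Bernstein's inequality, it exceeds $12s\sqrt D$ with probability at most $e^{-3s}$. A union bound over the $4^s$ choices of $y,z$ and the triangle inequality complete the proof. $\square$

### D. Proof of the Technical Result in Section 6

**Proof of Lemma 6.** Condition on $x^*$, $A_S$, and the seed. By symmetry, assume that $\mu=\mu(\Gamma)>0$, and put $\lambda=\rho|\Gamma|$.

For $v\notin S$, the variables $(A\mathbf 1_\Gamma)_v$ are independent, with means $\lambda(1+\theta\mu x_v^*)$ and variances at most $2\lambda$. Chebyshev's inequality gives
$$\mathbb P(z_v\ne x_v^*)\le\frac2{\theta^2\lambda\mu^2}\le\frac\delta2.$$
By Hoeffding's inequality, $z$ differs from $x^*$ in at most $2\delta n$ coordinates, including those in $S$, except with probability $e^{-\Omega(n)}$.

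Now fix any $y\in\{0,\pm1\}^n$ that differs from $x^*$ in at most $2\delta n$ coordinates, and put $\tau=\frac12\log(\alpha/\beta)$. For every $v$,
$$\mathbb P\big(x_v^*(Ay)_v\le0\big)\le\exp\Big(\sum_j\mathbb E[a_{vj}]\,\big(e^{-\tau x_v^*y_j}-1\big)\Big).$$
When $y=x^*$, the exponent equals $-\frac12(\sqrt\alpha-\sqrt\beta)^2d$. Changing one coordinate raises it by at most $pe^\tau$. By (1) and $d\ge\log n$, we conclude that
$$\mathbb P\big(x_v^*(Ay)_v\le0\big)\le n^{-1-\Omega(1)}.\tag{14}$$

For $v\notin S$, the sum $(Az)_v$ involves only entries with both indices outside $S$, and these are independent of $z$. By (14) and a union bound, $z'$ equals $y^\circ$ with probability $1-n^{-\Omega(1)}$, where $y^\circ$ agrees with $x^*$ outside $S$ and vanishes on $S$.

The vector $y^\circ$ is fixed, and $Ay^\circ$ does not involve $A_S$. Applying (14) to $y^\circ$ for all $v\in[n]$ gives $\operatorname{sgn}(Ay^\circ)=x^*$ with probability $1-n^{-\Omega(1)}$. On the intersection of these two events, the output is $x^*$. $\square$
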